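\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\NN}{\mathcal{NN}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{Optimal Super-approximation Rates of Floor-ReLU Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how well neural networks with floor and ReLU activations and unrestricted real weights approximate smooth functions. For width $W$ and fixed depth $L\ge3$, the optimal error on Korobov functions of order $m$ is $W^{-mL}$ in the $L_p$ norm and $W^{-(m-1)(L-1)}$ in the $W^1_p$ norm, up to logarithmic factors. On $C^s([0,1]^d)$ the $L_p$ error has the exact order $(W^L\log W)^{-s/d}$. When the depth is also allowed to grow, we replace the square root of the depth in the rate of Shen, Yang and Zhang by the depth itself, and show that this is optimal. The lower bounds hold although the VC-dimension is infinite. They extend to the floor combined with any piecewise polynomial activations, which completes the classification of superexpressive families consisting of the floor and piecewise analytic functions.
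\end{abstract}

\section{Introduction}
A basic problem in the theory of deep neural networks (DNNs) is to find the best error that width $W$ and depth $L$ allow on a given function class. For the ReLU activation $\sigma(t)=\max(t,0)$, the bit extraction technique \cite{BMM,BHLM} gives the super-approximation rate $(WL)^{-2s/d}$ for functions of $d$ variables with smoothness $s$ \cite{Y18,LSYZ,Siegel,Nagler}. For Korobov functions, sparse grids remove the dimension from the exponent \cite{MD,YL}. Li and Zhang \cite{LZ} obtained, up to logarithmic factors, the rates $(WL)^{-2m}$ in $L_p$ and $(WL)^{-2(m-1)}$ in $W^1_p$. Yang and Fan \cite{YF} extended the first rate to mixed Besov spaces. VC-dimension bounds show that these exponents are optimal, so additional ReLU layers cannot raise the exponent of the width.

The situation changes if a neuron may also apply the floor function. Shen, Yang and Zhang \cite{SYZ} proved that Floor-ReLU networks of width $\max\{d,5N+13\}$ and depth $64dL+3$ approximate $\alpha$-H\"older functions with error $O(d^{\alpha/2}N^{-\alpha\sqrt L})$. Their main tool stores $N^L$ bits in width $O(N)$ and depth about $7L$. Yarotsky and Zhevnerchuk \cite{YZ} obtained a similar root-exponential rate with periodic activations. Floor-ReLU networks have infinite VC-dimension, and to our knowledge no approximation lower bound was known for them. Li and Zhang \cite[Sections 1.2 and 5]{LZ} proposed Floor-ReLU approximation of Korobov functions, and more generally bit extraction with other activations, as problems for further study.

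We find the optimal exponents for these networks. The governing quantity is the \emph{product} of the widths of the layers, rather than the number of weights.

\subsection{Main Results}
Let $\Omega=[0,1]^d$. We write $\NN(W,L)$ for the functions computed by networks with $L$ hidden layers of at most $W$ neurons and an affine output. Each neuron applies either $\sigma$ or $\fl{\cdot}$ to an affine function of the previous layer. Weights and biases are arbitrary real numbers. For function spaces $X$ and $Y$ on $\Omega$, put
$$
\E_{W,L}(X,Y)=\sup_{\|f\|_X\le1}\ \inf_{\phi\in\NN(W,L)\cap Y}\|f-\phi\|_Y .
$$

\begin{definition}
For an integer $m\ge2$ and $1\le p\le\infty$, the Korobov space $X^m_p$ consists of the functions vanishing on $\partial\Omega$ for which
$\|f\|_{X^m_p}=\max_{|\bm\alpha|_\infty\le m}\|D^{\bm\alpha}f\|_{L_p}$ is finite.
For $s>0$, the H\"older space $C^s$, with its usual norm, consists of the functions whose derivatives of order $\lceil s\rceil-1$ are H\"older continuous with exponent $s-\lceil s\rceil+1$.
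\end{definition}

In the next two theorems $W\ge2$ and $1\le p\le\infty$, and the constants depend only on $d$, $L$ and the smoothness.

\begin{theorem}\label{T:Lp}
(a) For $m\ge2$ and $L\ge2$,
$$
c\,(W^L\log W)^{-m}\le \E_{W,L}(X^m_p,L_p)\le C\,W^{-mL}(\log W)^{m^2dL+d}.
$$
(b) For $s>0$ and $L\ge3$,
$$
\E_{W,L}(C^s,L_p)\asymp (W^L\log W)^{-s/d}.
$$
\end{theorem}

\textbf{Sketch of proof}: On an integer grid, the outputs of layer $\ell$ are real combinations of $O(W^\ell)$ integer-valued functions. A floor neuron acts linearly on the integer parts of the coefficients. Only the fractional parts create a new function, and the possibilities can be counted. This gives the lower bounds. Conversely, $L-1$ layers can form a single combination of about $W^{L-1}$ integer-valued functions with rationally independent coefficients. By Kronecker's theorem, one weight then controls all these coefficients modulo one. The last layer has about $W$ such weights.

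\begin{theorem}\label{T:W1p}
(a) For $m\ge2$ and $L\ge3$,
$$
c\,(W^{L-1}\log W)^{-(m-1)}\le \E_{W,L}(X^m_p,W^1_p)\le C\,W^{-(m-1)(L-1)}(\log W)^{m^2dL+d}.
$$
(b) For $s>1$ and $L\ge4$,
$$
\E_{W,L}(C^s,W^1_p)\asymp (W^{L-1}\log W)^{-(s-1)/d}.
$$
\end{theorem}

\textbf{Sketch of proof}: Floor neurons in the last layer do not affect the gradient, so the count improves by a factor $W$. For the upper bound, a last layer of ReLU neurons assembles the stored data into a continuous finite element function. Thus the Sobolev norm costs one order of smoothness and exactly one layer.

The next result is explicit in the width, the depth and the dimension. Let $\omega_f$ be the modulus of continuity of $f$ with respect to $|\cdot|_\infty$. For $0<\alpha\le1$, let $\mathcal H^\alpha$ be the set of $f$ with $\omega_f(t)\le t^\alpha$.

\begin{theorem}\label{T:deep}
(a) If $W\ge\max\{d,4\}$, $L\ge3$ and $f\in C(\Omega)$, then
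$$
\inf_{\phi\in\NN(W,L)}\|f-\phi\|_{L_\infty}\le\omega_f\big((W-2)^{-(L-2)/d}\big).
$$
(b) Given widths $W_1,\dots,W_L\ge1$, put $R=(d+1)\prod_\ell(W_\ell+1)$. There is $f\in\mathcal H^\alpha$ such that every Floor-ReLU network $\phi$ with these widths satisfies
$$
\|f-\phi\|_{L_\infty}\ge\tfrac14\,(C_0R\log^2R)^{-\alpha/d},
$$
where $C_0$ is an absolute constant.

(c) For $\varepsilon$ below an absolute constant, the smallest architecture attaining accuracy $\varepsilon$ on $\mathcal H^\alpha$ has $\asymp(d/\alpha)\log(1/\varepsilon)$ neurons, with absolute constants.
\end{theorem}

\begin{remark}
The upper bounds use weights of uncontrolled size and precision. They describe expressive power and are not numerical methods. The lower bounds hold for all real weights.
\end{remark}

\subsection{Other Activation Functions}
Let $\mathcal P$ be a finite family of piecewise polynomials with finitely many pieces, all of degree at most $k$, where $k\ge1$. Allow each neuron to use the floor or a member of $\mathcal P$, and put
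$$
\kappa=1+(1+k+\dots+k^{L-2}).
$$
Thus $\kappa=L$ for $k=1$ and $\kappa=2^{L-1}$ for $k=2$.

\begin{theorem}\label{T:poly}
For every such $\mathcal P$ and every $L\ge2$, the lower bounds of Theorem \ref{T:Lp} hold with $L$ replaced by $\kappa$ in the exponents. If $\sigma,\sigma^k\in\mathcal P$, $k\ge2$ and $k^{L-3}\ge d$, so do the upper bounds. The constants may depend on $\mathcal P$.
\end{theorem}

A family of activations is \emph{superexpressive} if, for each $d$, one fixed architecture approximates every $f\in C(\Omega)$ arbitrarily well. Yarotsky \cite{Y21} proved that the floor is superexpressive together with any function that is analytic and non-polynomial on some interval. Theorem \ref{T:poly} gives the converse, since skip connections can be removed by adding the identity to $\mathcal P$.

\begin{corollary}
Consider the floor together with finitely many piecewise analytic functions, each with finitely many pieces. This family is superexpressive if and only if some piece is not a polynomial.
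\end{corollary}

Finally, $O(\log^2(1/\varepsilon))$ weights are used in \cite{YZ} to reach accuracy $\varepsilon$ with ReLU and a periodic activation. On $\mathcal H^\alpha$ we remove the square.

\begin{corollary}\label{C:per}
Let $\varrho$ be continuous, periodic and non-constant, and let $\varepsilon\le1/2$. Networks with activations $\sigma$ and $\varrho$, width $C_d$ and depth $C_{d,\alpha}\log(1/\varepsilon)$ approximate every $f\in\mathcal H^\alpha$ uniformly within $\varepsilon$. For the triangular wave this size is of optimal order.
\end{corollary}

Section \ref{S:pre} collects the tools. Section \ref{S:Lp} proves Theorems \ref{T:Lp} and \ref{T:poly}, and Section \ref{S:W1p} proves Theorem \ref{T:W1p}. Section \ref{S:deep} proves Theorem \ref{T:deep} and Corollary \ref{C:per}, and Section \ref{S:end} lists what remains open.

\section{Preliminaries}\label{S:pre}

\subsection{Notation}
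\begin{itemize}
\item Logarithms have base $2$, and $\{t\}=t-\fl t$. We put $\sgn t=1$ for $t>0$ and $\sgn t=-1$ otherwise.
\item Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d$, $L$, the activations and the smoothness. Null sets are ignored, so we may work on $[0,1)^d$.
\item For $\bm l\in\mathbb N_0^d$, let $|\bm l|=\sum_jl_j$. The \emph{boxes of level} $\bm l$ are the half-open dyadic boxes with sides $2^{-l_j}$.
\item The \emph{bit} at position $(j,a)$ is $\beta_{j,a}(\bm x)=\fl{2^ax_j}-2\fl{2^{a-1}x_j}$. For a set $A$ of positions, $\beta_A$ is the vector of the corresponding bits.
\item A \emph{table of level} $\bm l$ is a $\{0,1\}$-valued function of the bits $\beta_{j,a}$ with $1\le a\le l_j$.
\item A function is \emph{available at layer} $\ell$ if it is an affine function of the outputs of that layer. A nonnegative function can be kept available at the cost of one ReLU neuron per layer. Linear combinations of networks of equal depth are formed by adding widths.
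\end{itemize}

\subsection{Some Lemmas}
\begin{lemma}\label{L:kron}
Let $F_1,\dots,F_R$ be bounded integer-valued functions, and let $y=\sum_a\mu_aF_a$ with $\mu_1,\dots,\mu_R$ linearly independent over $\mathbb Q$. For every $g\in\spn_{\mathbb R}\{F_a\}$ and $\delta>0$, there is $\theta\in\mathbb R$ such that $\operatorname{dist}(\theta y-g,\mathbb Z)<\delta$ everywhere.
\end{lemma}
\begin{proof}
Write $g=\sum_a g_aF_a$. By Kronecker's theorem \cite[Chapter XXIII]{HW}, the line $\theta\mapsto(\theta\mu_a)_a$ is dense in $(\mathbb R/\mathbb Z)^R$. Choose $\theta$ so that every $\theta\mu_a-g_a$ is sufficiently close to an integer.
\end{proof}
Kronecker's theorem was used to fit values in \cite{Y21,ZSY}, where the rational independence comes from a non-polynomial analytic piece of an activation. Here it has to be built up layer by layer.

\begin{lemma}[Warren \cite{Warren}; see \cite{GJ}]\label{L:warren}
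Any $M\ge1$ real polynomials of degree at most $D$ in $V$ variables, $D\ge1$, realize at most $(22DM)^V$ sign vectors in $\{-1,0,1\}^M$.
\end{lemma}

A \emph{run} is a set of consecutive positions $T=\{(j,a+1),\dots,(j,a+\tau)\}$. The indicators of the $2^\tau$ values of $\beta_T$ are
\begin{equation}\label{E:run}
\fl{2^ax_j-h2^{-\tau}}-\fl{2^ax_j-(h+1)2^{-\tau}},\qquad 0\le h<2^\tau,
\end{equation}
so they are available at layer $1$. The next lemma is a substitute for \eqref{E:run} when the bits come from several coordinates. It uses the polynomial method of discrete tomography (cf.\ \cite{Katz}).

\begin{lemma}\label{L:tomo}
Let $q_1,\dots,q_d$ be positive integers and $G=\prod_j\{0,\dots,q_j-1\}$. There is a family $\F$ of at most $2d|G|$ functions $\mathbb R^d\to\{0,1\}$, each a difference of two floors of affine functions, with the following property. For every $\bm a\in\mathbb R^d$ and $g:G\to\mathbb R$, some element of $\spn\F$ equals $g(\bm i)$ on
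$$
Q_{\bm i}=\bm a+\bm i+\prod_j\Big[0,\frac1{2dq_j}\Big)\qquad\text{for all }\bm i\in G .
$$
\end{lemma}
\begin{proof}
Assume $q_1\ge\dots\ge q_d$. For $d\ge2$, put $M=dq_1q_2$ and use the integer directions $\bm\omega=(q_2,1,\omega_3,\dots,\omega_d)$ with $0\le\omega_j<q_j$. For $d=1$, put $M=q_1$ and $\bm\omega=1$. In both cases $0\le\bm\omega\cdot\bm i<M$ on $G$, and $0\le\omega_j\le q_j$ for all $j$. For $h\in\frac12\mathbb Z$, taken modulo $M$, let
$$
F_{\bm\omega,h}(\bm\xi)=\fl{(\bm\omega\cdot\bm\xi-h)/M}-\fl{(\bm\omega\cdot\bm\xi-h-1)/M}.
$$
This is the indicator of $\bm\omega\cdot\bm\xi\in[h,h+1)+M\mathbb Z$, and there are at most $2d|G|$ such functions.

Let $h_0=\fl{2\bm\omega\cdot\bm a}/2$. On $Q_{\bm i}$ we have $\bm\omega\cdot\bm\xi\in h_0+\bm\omega\cdot\bm i+[0,1)$. Hence $F_{\bm\omega,h_0+v}=\one[\bm\omega\cdot\bm i=v]$ there, for each integer $0\le v<M$. It remains to show that these indicators span $\mathbb R^G$, which is clear for $d=1$.

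Let $d\ge2$, let $g$ be orthogonal to all of them, and put $P(\bm Z)=\sum_{\bm i}g(\bm i)\bm Z^{\bm i}$. Then $P(z^{q_2},z,z^{\omega_3},\dots,z^{\omega_d})=0$ for every $\bm\omega$. Over the field $\mathbb R(z)$, the polynomial $P(z^{q_2},z,Z_3,\dots,Z_d)$ has degree less than $q_j$ in $Z_j$. It vanishes on a product of sets of sizes $q_3,\dots,q_d$, so it is zero. The exponents $q_2i_1+i_2$ are distinct, and therefore $g=0$.
\end{proof}

The factor $\log W$ in the upper bounds comes from the following lemma, which adapts Lindstr\"om's coin-weighing construction \cite{Lind}.

\begin{lemma}\label{L:coin}
On a set of $2^\tau$ points, $\tau\ge1$, there are at most $C2^\tau/\tau$ functions $h_I$ with values in $\{0,1\}$ and the following property. For every $\{0,1\}$-valued function $b$, some real combination of the $h_I$ lies in $b/2+[\frac18,\frac38]+\mathbb Z$ at every point.
\end{lemma}
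\begin{proof}
Let $r$ be minimal with $r2^r\ge8\cdot2^\tau$. Then $2^r\le C2^\tau/\tau$. There are at least $r2^r/8$ pairs $(A,e)$ with $A\subseteq\{1,\dots,r\}$ and $e$ an integer in $[0,|A|/4)$, so it suffices to treat the set of these pairs.

Since $16^e\le2^{|A|-1}$, we can choose a family $\mathcal G_{A,e}$ of $16^e$ subsets of $A$ of even size. For $I,B\subseteq\{1,\dots,r\}$, put
$$
h_I(A,e)=\one[I\cap A\in\mathcal G_{A,e}],\qquad u_B=\sum_{I\subseteq B}(-1)^{|I|}h_I .
$$
Then $u_B(B,e)=16^e$. If $B\not\subseteq A$, adding or removing a fixed element of $B\setminus A$ cancels the terms in pairs, so $u_B(A,e)=0$.

For any finite sequence of real numbers $c_e$, nested intervals give a number $\gamma$ with $16^e\gamma\in c_e+[0,\frac14]+\mathbb Z$ for all $e$. Indeed, an admissible interval for $e$ has length $4$ after multiplication by $16^{e+1}$. Now go through the sets $B$ in order of increasing size, and choose the coefficient of $u_B$ to meet the requirement at all points $(B,e)$. Later choices do not change these values.
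\end{proof}

\subsection{Interpolation on Sparse Grids}
Fix a degree $r\ge1$. Let $I_l$ be continuous piecewise polynomial interpolation of degree $r$ on the dyadic intervals of length $2^{-l}$, at equispaced nodes including the endpoints. Put $\Delta_l=I_l-I_{l-1}$, with $I_{-1}=0$. Let $\mathcal V_{\bm l}$ be the space of continuous functions that have degree at most $r$ in each variable on each box of level $\bm l$. We use two standard decompositions (cf.\ \cite{BG}).

For $\|f\|_{X^m_p}\le1$, take $r=m-1$ and $f_{\bm l}=(\Delta_{l_1}\otimes\dots\otimes\Delta_{l_d})f\in\mathcal V_{\bm l}$. Applying $\|\Delta_lg\|_{L_p}\le C2^{-ml}\|g\|_{W^m_p}$ in each variable gives $\|f_{\bm l}\|_{L_p}\le C2^{-m|\bm l|}$. Inverse estimates then give $\|f_{\bm l}\|_{L_\infty}\le C$ and $\|f_{\bm l}\|_{W^1_p}\le C2^{-(m-1)|\bm l|}$. Hence, with $W^0_p=L_p$,
\begin{equation}\label{E:sparse}
\Big\|f-\sum_{|\bm l|\le n}f_{\bm l}\Big\|_{W^j_p}\le Cn^{d-1}2^{-(m-j)n},\qquad j=0,1.
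\end{equation}

For $\|f\|_{C^s}\le1$, take $r=\lceil s\rceil$ and $f_l=(I_l^{\otimes d}-I_{l-1}^{\otimes d})f\in\mathcal V_{(l,\dots,l)}$. Then, for $j\in\{0,1\}$ with $j<s$,
\begin{equation}\label{E:full}
\|f_l\|_{L_\infty}\le C2^{-sl},\qquad \Big\|f-\sum_{l\le n}f_l\Big\|_{W^j_\infty}\le C2^{-(s-j)n}.
\end{equation}

\section{Approximation by Floor-ReLU DNN in $L_p$ Norm}\label{S:Lp}
We prove Theorems \ref{T:Lp} and \ref{T:poly} together. For the upper bounds the activations are $\fl\cdot$, $\sigma$ and $\sigma^k$. We assume either $k=1$ and $L\ge2$, or $k\ge2$ and $k^{L-3}\ge d$. Put
$$
\Theta_2(n)=2^{n/2},\qquad \Theta_L(n)=\big(2^n/(n+1)\big)^{1/\kappa}\quad(L\ge3).
$$
The proof rests on two propositions.

\begin{proposition}\label{P:table}
Let $b$ be a table of level $\bm l$, and let $\chi$ be a product of at most $\nu$ bits at arbitrary positions. Then $b\chi$ is computed exactly by a network of depth $L$ and width $C\Theta_L(|\bm l|)$, where $C$ may depend on $\nu$.
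\end{proposition}

Let $\Gamma=\prod_j\{0,\dots,n_j-1\}$ be a grid with $N\ge2$ points. For a class of networks, let $\mathcal S$ be the set of vectors $(\sgn\phi(\bm i))_{\bm i\in\Gamma}$ that it produces.

\begin{proposition}\label{P:count}
(a) For networks of width $W\ge2$ and depth $L\ge2$ with the floor and any family $\mathcal P$ as in Theorem \ref{T:poly},
$$\log|\mathcal S|\le CW^\kappa\log(NW).$$
(b) For Floor-ReLU networks with widths $W_1,\dots,W_L$ and $R=(d+1)\prod_\ell(W_\ell+1)$,
$$\log|\mathcal S|\le CR\log R\,\log(NR)$$
with an absolute constant $C$.
\end{proposition}

\subsection{Proof of Theorems \ref{T:Lp} and \ref{T:poly}}\label{S:main}

\textbf{Step 1} Approximate one level.

Let $g\in\mathcal V_{\bm l}$ with $\|g\|_{L_\infty}\le1$, and let $\rho\ge1$ be an integer. In the local coordinates $t_j=\{2^{l_j}x_j\}$ we have $g=\sum_{\bm a}c_{\bm a}p_{\bm a}(\bm t)$. Here the $p_{\bm a}$ are the $(r+1)^d$ tensor product Lagrange polynomials, and the $c_{\bm a}$ are the nodal values in the box containing $\bm x$.

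Round every nodal value down to a multiple of $2^{-\rho}$. This gives coefficients $\tilde c_{\bm a}$ and a function $\tilde g$ that still belongs to $\mathcal V_{\bm l}$. By binary expansion, each $\tilde c_{\bm a}$ is a linear combination of at most $\rho+3$ tables of level $\bm l$. Put $\bar t_j=\sum_{a=1}^\rho2^{-a}\beta_{j,l_j+a}$ and
\begin{equation}\label{E:G}
G_{\bm v}=\sum_{\bm a}\tilde c_{\bm a}\,p_{\bm a}(\bar{\bm t}+2^{-\rho}\bm v),\qquad\bm v\in\{0,1\}^d .
\end{equation}
Expanding in the bits shows that $G_{\bm v}$ is a linear combination of at most $C\rho^{rd+1}$ functions $b\chi$ as in Proposition \ref{P:table}, with $\nu=rd$. Thus $G_{\bm 0}$ is a network of depth $L$ with
\begin{equation}\label{E:level}
\text{width}\le C\rho^{rd+1}\Theta_L(|\bm l|),\qquad\|g-G_{\bm 0}\|_{L_\infty}\le C2^{-\rho}.
\end{equation}

\textbf{Step 2} Prove the upper bounds.

We may assume that $W$ is large. For $\|f\|_{X^m_p}\le1$, apply \eqref{E:level} with $\rho=(m+1)n$ to each $f_{\bm l}/C$ with $|\bm l|\le n$, and add the rescaled networks. The total width is at most
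$$
Cn^{(m-1)d+1}\sum_{|\bm l|\le n}2^{|\bm l|/\kappa}\le Cn^{md}2^{n/\kappa}.
$$
By \eqref{E:sparse}, the error is at most $Cn^{d-1}2^{-mn}$. The width is at most $W$ for some $n$ with $2^n\asymp W^\kappa(\log W)^{-md\kappa}$, which proves the Korobov bound.

For $\|f\|_{C^s}\le1$ and $L\ge3$, apply \eqref{E:level} to $2^{sl}f_l/C$ with $\rho_l=\lceil(s+1)(n-l)\rceil+1$. By \eqref{E:full}, the total error is at most
$$
C2^{-sn}+C\sum_{l\le n}2^{-sl-\rho_l}\le C2^{-sn}.
$$
Since $(n+1)/(l+1)\le n-l+1$, the total width is at most
$$
C\sum_{l\le n}\rho_l^{rd+1}\big(2^{dl}/(l+1)\big)^{1/\kappa}\le C(2^{dn}/n)^{1/\kappa}.
$$
This is at most $W$ for some $n$ with $2^{dn}\asymp W^\kappa\log W$, as required.

\textbf{Step 3} Prove the lower bounds.

By Proposition \ref{P:count}(a), there is $C_1$ such that $|\mathcal S|\le2^{N/8}$ whenever $N\ge C_1W^\kappa\log W$. A Hamming ball of radius $N/4$ has at most $2^{0.82N}$ elements. So some $\bm\epsilon\in\{\pm1\}^\Gamma$ differs from every member of $\mathcal S$ in more than $N/4$ places. Fix a nonzero $\zeta\in C_c^\infty((0,1)^d)$ with $\zeta\ge0$, and for $A>0$ put
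\begin{equation}\label{E:hard}
f(\bm x)=A\sum_{\bm i\in\Gamma}\epsilon_{\bm i}\,\zeta(n_1x_1-i_1,\dots,n_dx_d-i_d).
\end{equation}
For any network $\phi$ and $\bm t\in[0,1)^d$, the function $\phi_{\bm t}(\bm i)=\phi\big(((i_j+t_j)/n_j)_j\big)$ is a network of the same architecture. Its sign vector lies in $\mathcal S$, so
$$
\|f-\phi\|_{L_1}=\frac1N\int_{[0,1)^d}\sum_{\bm i\in\Gamma}|A\epsilon_{\bm i}\zeta(\bm t)-\phi_{\bm t}(\bm i)|\,d\bm t\ge\frac A4\int\zeta .
$$
For $X^m_p$, take $(n_j)=(N,1,\dots,1)$ and $A=cN^{-m}$. For $C^s$, take equal $n_j$ and $A=cN^{-s/d}$. In both cases $f$ lies in the unit ball, and we can choose $N\asymp W^\kappa\log W$. Since $\|\cdot\|_{L_p}\ge\|\cdot\|_{L_1}$, the proof is complete. \qed

\subsection{Proof of Proposition \ref{P:table}}
Put $c_0=\lceil\log(2d)\rceil$. We repeatedly use the fact that a conjunction of conditions on $\{0,1\}$-valued functions has the form $\one[e=0]$. Here $e$ counts the violated conditions, so it is an affine function of those functions with values in $\mathbb N_0$.

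\subsubsection{The case $L=2$}
Let $\lambda_j=\lceil l_j/2\rceil$. Let $A_1$ consist of the first $\lambda_j$ positions of each coordinate $j$, and $A_2$ of the next $\lambda_j+c_0$ positions. Apply Lemma \ref{L:tomo} with $q_j=2^{\lambda_j}$ and $\xi_j=q_jx_j$. Each fibre $\{\beta_{A_2}=v\}$ lies in a union of boxes $Q_{\bm i}$ as in that lemma, with $\bm i$ encoded by $\beta_{A_1}$. Hence $b$ agrees on this fibre with some $g_v\in\spn\F$.

Write $\chi\one[\beta_{A_2}=v]=\one[e_v=0]$. For large $\Lambda$,
$$
b\chi=\sum_v\sigma(g_v-\Lambda e_v).
$$
Both layers have at most $C2^{|\bm l|/2}$ neurons.

\subsubsection{The case $L\ge3$}
Increasing each $l_j$ by a constant, we may assume that all $l_j$ are large. Put
$$
n=|\bm l|,\qquad w=\lceil(n-\log n)/\kappa\rceil,\qquad J=k^{L-2}.
$$
Then $\kappa w\le n\le\kappa w+\log n$, and we must achieve width $C2^w$.

\textbf{Step 1} Partition the positions into sets $A_1,\dots,A_\kappa$.

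We first choose $A_1,\dots,A_J$ and $A_\kappa$, with $|A_\kappa|\le w+C$. We also choose families $\F_1,\dots,\F_J$, each of at most $C2^w$ functions with values in $\{0,1\}$ that are differences of two first-layer floors. They will have the following property.
\begin{itemize}
\item[$(*)$] For $i\le J$, on each fibre $\{\beta_{A_\kappa}=v\}$, every function of $\beta_{A_i}$ agrees with an element of $\spn\F_i$.
\end{itemize}

If $k=1$, then $J=1$. Put $\lambda_j=\fl{l_jw/n}\le l_j/3$, so that $w-d\le\sum_j\lambda_j\le w$. Let $A_1$ consist of the first $\lambda_j$ positions of each coordinate, and $A_\kappa$ of the next $\lambda_j+c_0$. Lemma \ref{L:tomo} gives $\F_1$, as in the case $L=2$.

If $k\ge2$, then $\kappa-J\ge1+k^{L-3}\ge1+d$. Hence $\sum_j\fl{l_j/w}\ge\kappa-d\ge J$. We can therefore remove $J$ runs $A_1,\dots,A_J$ of length $w$, and then a set $A_\kappa$ of $w$ further positions, always taking the first unused positions of a coordinate. Use \eqref{E:run} for the families $\F_i$.

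In both cases the unused positions form one run in each coordinate. Their number lies between $w/2$ and $(\kappa-J-1)w+\log n+2d$. They therefore contain a run $T$ of length $\tau=\fl{w/(2d)}\ge cn$. Split them into $A_{J+1},\dots,A_{\kappa-1}$ so that
$$
T\subseteq A_{J+1},\qquad|A_{J+1}|\le w+\log n+2d,\qquad|A_i|\le w\quad(J+1<i<\kappa).
$$
For $J+1<i<\kappa$, let $\F_i$ consist of the indicators of the values of $\beta_{A_i}$. Let $\F_{J+1}$ consist of all products
$$
\one[\beta_{A_{J+1}\setminus T}=u]\;h_I(\beta_T),
$$
with $h_I$ from Lemma \ref{L:coin}. Then $|\F_{J+1}|\le C2^wn/\tau\le C2^w$.

In layer $1$ we compute $\F_1,\dots,\F_J$, the $n$ bits, the bits in $\chi$, and the $2^\tau$ indicators \eqref{E:run} of $T$. The bits and the indicators of $T$ are kept available in later layers. Every $F\in\F_i$ with $i>J$ then has the form $\one[e_F=0]$, where $e_F$ is available at every layer and takes values in $\mathbb N_0$.

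\textbf{Step 2} Compute a combination with independent coefficients.

Choose positive numbers $\mu_{i,F}$ that are algebraically independent over $\mathbb Q$, and put
$$
y_i=\sum_{F\in\F_i}\mu_{i,F}F,\qquad y=\prod_{i=1}^{\kappa-1}y_i .
$$
We claim that $y$ is available at layer $L-1$. The complete $k$-ary tree with $L-1$ levels, which is a path if $k=1$, has $J$ leaves and $\kappa-1$ nodes. Place $y_1,\dots,y_J$ at the leaves, and the other factors at the internal nodes. The leaves are available at layer $1$.

Suppose that the products $z_1,\dots,z_k\ge0$ over the subtrees below node $i$ are available at some layer. For $F\in\F_i$ and large $\Lambda$, the polarization identity gives
$$
Fz_1\cdots z_k=\frac1{k!}\sum_{S\subseteq\{1,\dots,k\}}(-1)^{k-|S|}\,\sigma\Big(\sum_{a\in S}z_a-\Lambda e_F\Big)^k .
$$
So $y_iz_1\cdots z_k$ is available at the next layer, at the cost of $2^k|\F_i|\le C2^w$ neurons. This proves the claim.

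When $y$ is expanded, the coefficients of the products $F_1\cdots F_{\kappa-1}$, $F_i\in\F_i$, are distinct monomials in the $\mu_{i,F}$. They are therefore linearly independent over $\mathbb Q$, and Lemma \ref{L:kron} applies to the span $\mathcal U$ of these products.

\textbf{Step 3} Read the table.

Fix $v\in\{0,1\}^{A_\kappa}$, and let $U$ be the set of those among the $n$ positions that lie outside $T\cup A_\kappa$. For each value $u$ of $\beta_U$, Lemma \ref{L:coin} gives coefficients $\gamma_{u,I}$ such that
$$
\sum_{u,I}\gamma_{u,I}\,\one[\beta_U=u]\,h_I(\beta_T)\in\frac b2+\Big[\frac18,\frac38\Big]+\mathbb Z\qquad\text{on }\{\beta_{A_\kappa}=v\}.
$$
By $(*)$ and the definition of the families, the left side agrees on this fibre with an element of $\mathcal U$. Lemma \ref{L:kron} with $\delta=1/8$ gives $\theta_v$ such that $\{\theta_vy\}\in b/2+(0,\frac12)$ on the fibre.

The function $\chi_v=\chi\one[\beta_{A_\kappa}=v]$ has the form $\sigma(1-e_v)$, so it can be computed in layer $L-1\ge2$. Finally,
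$$
b\chi=\sum_v\big(\fl{\theta_vy+\chi_v/2}-\fl{\theta_vy}\big),
$$
because each term is $0$ where $\chi_v=0$ and is $b$ where $\chi_v=1$. This last layer has at most $C2^w$ neurons. \qed

\subsection{Proof of Proposition \ref{P:count}}\label{S:count}
We partition the networks layer by layer, as in \cite{BMM}. That argument does not apply directly, because a floor neuron has infinitely many possible outputs on $\Gamma$. We treat the integer parts of its coefficients as new real variables and count only the effect of the fractional parts. A related polynomial bound on the number of patterns of generalized polynomials appears in \cite{AK}.

Let the widths be $W_1,\dots,W_L$. Fix the activation of each neuron, which can be done in at most $C^{\sum W_\ell}$ ways. Let $V_0$ be the number of weights and biases.

\textbf{Step 1} State the invariant.

After layer $\ell$, every network has been assigned a vector $\bm z\in\mathbb R^{V_\ell}$, consisting of its parameters and some auxiliary numbers. The networks have also been divided into classes. Each class comes with
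\begin{itemize}
\item functions $F_1\equiv1,F_2,\dots,F_{R_\ell}:\Gamma\to\mathbb Z$, bounded in absolute value by an integer $B_\ell$;
\item polynomials $c_{u,a}$ of degree at most $D_\ell$, for each neuron $u$ of layer $\ell$.
\end{itemize}
For every network in the class, the output of $u$ on $\Gamma$ is $\sum_ac_{u,a}(\bm z)F_a$. Lists are padded with zeros when necessary. For $\ell=0$ there is one class, with the functions $1,x_1,\dots,x_d$. Thus $R_0=d+1$, $B_0=N$ and $D_0=0$.

\textbf{Step 2} Pass from layer $\ell-1$ to layer $\ell$.

Fix a class. The input of a neuron in layer $\ell$ is $\sum_a\gamma_a(\bm z)F_a$, where the $\gamma_a$ are polynomials of degree at most $D_{\ell-1}+1$. We keep the old functions $F_a$ and add new ones.

For each piecewise polynomial neuron, record which piece is used at each point of $\Gamma$. These records are determined by the signs of $CNW_\ell$ polynomials in $\bm z$. By Lemma \ref{L:warren}, the number of joint records is at most
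\begin{equation}\label{E:c1}
\big(CNW_\ell(D_{\ell-1}+1)\big)^{V_{\ell-1}}.
\end{equation}
For each such neuron and each piece, let $\Gamma'\subseteq\Gamma$ be the set on which that piece is used, and add the functions $\one_{\Gamma'}F_{a_1}\cdots F_{a_k}$. The output of the neuron then has the required form. A ReLU neuron needs only $R_{\ell-1}$ new functions.

For a floor neuron, the integrality of the $F_a$ gives
$$
\Big\lfloor\sum_a\gamma_aF_a\Big\rfloor=\sum_a\fl{\gamma_a}F_a+H,\qquad H=\Big\lfloor\sum_a\{\gamma_a\}F_a\Big\rfloor .
$$
Append the $R_{\ell-1}$ numbers $\fl{\gamma_a}$ to $\bm z$, record the function $H$, and add $H$ to the list. The output again has the required form.

We have $|H|\le R_{\ell-1}B_{\ell-1}$. Moreover, $H$ is determined by the signs at $\eta_a=\{\gamma_a\}$ of the affine functions
$$
\bm\eta\mapsto\sum_a\eta_aF_a(\bm i)-h,\qquad\bm i\in\Gamma,\quad h\in\mathbb Z,\quad|h|\le R_{\ell-1}B_{\ell-1}.
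$$
By Lemma \ref{L:warren}, the floor neurons of the layer have at most
\begin{equation}\label{E:c2}
(66NR_{\ell-1}B_{\ell-1})^{W_\ell R_{\ell-1}}
\end{equation}
joint records. Split the class according to both kinds of records. The invariant now holds with
$$
R_\ell\le CW_\ell R_{\ell-1}^k,\quad V_\ell=V_{\ell-1}+W_\ell R_{\ell-1},\quad B_\ell=R_{\ell-1}B_{\ell-1}^k,\quad D_\ell=k(D_{\ell-1}+1).
$$

\textbf{Step 3} Count.

In each final class, the $N$ outputs are polynomials in $\bm z$ of degree at most $D_L+1$. They give at most $(22N(D_L+1))^{V_L}$ sign vectors. We multiply this bound by \eqref{E:c1} and \eqref{E:c2} for all $\ell$.

For (a), take $W_\ell=W$. Induction gives $R_\ell\le CW^{1+k+\dots+k^{\ell-1}}$. Since $V_0\le CW^2$, we get $V_L\le CW^\kappa$. Also $D_L\le C$ and $\log B_L\le C\log(NW)$, and (a) follows.

For (b), we can take $R_\ell=(W_\ell+1)R_{\ell-1}$. Then $R_L=R$ and $\sum_\ell W_\ell R_{\ell-1}\le R$. It follows that
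$$
V_0\le2R,\qquad V_L\le3R,\qquad B_L\le NR^L,\qquad D_L=L\le\log R .
$$
Therefore
$$
\log|\mathcal S|\le R+3(L+1)R\log\big(CNR(L+1)\big)+R\log(66N^2R^{L+1})\le CR\log R\,\log(NR),
$$
with absolute constants. \qed

\section{Approximation by Floor-ReLU DNN in $W^1_p$ Norm}\label{S:W1p}
In this section $k=1$ and $L\ge3$.

\begin{proposition}\label{P:cont}
Let $g\in\mathcal V_{\bm l}$ with $\|g\|_{L_\infty}\le1$, and let $\rho\ge1$ be an integer. There is a Lipschitz function $\psi\in\NN(C\rho^{rd+1}\Theta_{L-1}(|\bm l|),L)$ with
$$\|g-\psi\|_{W^1_\infty}\le C2^{|\bm l|_\infty-\rho}.$$
\end{proposition}

\subsection{Proof of Theorem \ref{T:W1p}}
\textbf{Step 1} Prove the upper bounds.

Repeat Step 2 of Section \ref{S:main} with Proposition \ref{P:cont} in place of \eqref{E:level}, and with the same $\rho$ and $\rho_l$. The width estimates hold with $\kappa=L-1$. By \eqref{E:sparse}, the error for $X^m_p$ is at most
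$$Cn^{d-1}2^{-(m-1)n}+Cn^d2^{-mn}.$$
By \eqref{E:full}, the error for $C^s$ is at most
$$C2^{-(s-1)n}+C\sum_{l\le n}2^{-(s-1)l-\rho_l}\le C2^{-(s-1)n}.$$
The same choices of $n$, with $\kappa=L-1$, give the stated bounds.

\textbf{Step 2} Prove the lower bounds.

Let $\phi'$ be the formal derivative of a network with respect to $x_1$. It is computed by the chain rule, with $\fl\cdot'=0$ and $\sigma'=\one_{(0,\infty)}$. The values of the floor neurons and the signs of the ReLU inputs divide $\Omega$ into finitely many convex sets. In the interior of each, $\phi$ is affine with derivative $\phi'$. So if $\phi\in W^1_1$, its weak derivative $\partial_1\phi$ equals $\phi'$ almost everywhere.

Run the partition of Section \ref{S:count}, but omit the floor neurons of layer $L$. The number of variables is then at most $V_{L-1}\le CW^{L-1}$, and the number of classes is at most $(NW)^{CW^{L-1}}$. Within a class, the signs of all ReLU inputs on $\Gamma$ are fixed. Each $\phi'(\bm i)$ is therefore a polynomial of degree at most $L+1$ in the weights. By Lemma \ref{L:warren}, the set $\mathcal S'$ of vectors $(\sgn\phi'(\bm i))_{\bm i\in\Gamma}$ satisfies
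$$\log|\mathcal S'|\le CW^{L-1}\log(NW).$$

For a suitable $N\asymp W^{L-1}\log W$, choose $\bm\epsilon$ at Hamming distance more than $N/4$ from $\mathcal S'$, and define $f$ by \eqref{E:hard}. The formal derivative of $\phi_{\bm t}$ at $\bm i$ has the same sign as $\phi'$ at the corresponding point. Integrating over the $\bm t$ with $\partial_1\zeta(\bm t)>0$ gives
$$
\|\partial_1f-\partial_1\phi\|_{L_1}\ge\frac{An_1}4\int\sigma(\partial_1\zeta).
$$
With the grids and amplitudes used before, $An_1=cN^{-(m-1)}$ for $X^m_p$, and $An_1=cN^{-(s-1)/d}$ for $C^s$. \qed

\subsection{Proof of Proposition \ref{P:cont}}
Let $\tilde g$ and $G_{\bm v}$ be as in \eqref{E:G}. Let $\psi$ be the piecewise linear interpolant of $\tilde g$ on the Kuhn triangulation of the grid of level $\bm l+(\rho,\dots,\rho)$. Since $\tilde g$ is continuous, $\psi$ is well defined and Lipschitz. In the local coordinates of each box of level $\bm l$, rounding and interpolation both cause a $W^1_\infty$ error of at most $C2^{-\rho}$. Rescaling gives the stated error bound. It remains to compute $\psi$ exactly.

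Put $\xi_j=2^{l_j+\rho}x_j$ and $u_j=\{\xi_j\}$. The nonnegative functions $u_j$ and
$$
\one[u_i<u_j]=\fl{\xi_i}-\fl{\xi_j}-\fl{\xi_i-\xi_j}\qquad(i<j)
$$
are available at layer $1$, and we keep them available. Order the coordinates by decreasing $u_j$, putting the smaller index first in a tie. For a permutation $\pi$, let $e_\pi$ be the number of pairs on which this order disagrees with $\pi$. It is an affine function of the indicators above, and at each point exactly one $e_\pi$ vanishes.

For $0\le a\le d$, let $\bm v_{\pi,a}$ be the indicator vector of $\{\pi(1),\dots,\pi(a)\}$. Let $\lambda_{\pi,a}=u_{\pi(a)}-u_{\pi(a+1)}$, with $u_{\pi(0)}=1$ and $u_{\pi(d+1)}=0$. Where $e_\pi=0$, these are the vertices and barycentric coordinates of the Kuhn simplex containing $\bm u$. Hence
$$
\psi=\sum_\pi\sum_{a=0}^d\one[e_\pi=0]\,\lambda_{\pi,a}\,G_{\bm v_{\pi,a}}.
$$
Each $G_{\bm v}$ is a combination of $C\rho^{rd+1}$ functions $b\chi$, which Proposition \ref{P:table} makes available at layer $L-1$. We always have $\lambda_{\pi,a}\le1$, and $\lambda_{\pi,a}\ge0$ where $e_\pi=0$. So
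$$
\one[e_\pi=0]\,\lambda_{\pi,a}\,b\chi=\sigma\big(\lambda_{\pi,a}-e_\pi-(1-b\chi)\big),
$$
and each term costs one neuron in layer $L$. \qed

\section{Approximation by Networks of Arbitrary Depth}\label{S:deep}

\subsection{Proof of Theorem \ref{T:deep}}
\textbf{Step 1} Produce rationally independent values.

Let $B=W-2$ and $K=L-2$. Suppose that an integer $I\in[0,B^K)$ is available at layer $1$, and put $r_a=I\bmod B^a$. Let $y_K\in(0,1)$ be an irrational constant. For $a=K,\dots,1$, one layer of $B+2$ neurons computes
$$
r_{a-1}=\sigma(r_a)-B^{a-1}\fl{r_a/B^{a-1}},\qquad
y_{a-1}=\sum_{v=0}^{B-1}\mu_{a,v}\,\sigma(y_a+r_a-vB^{a-1}).
$$
Choose the $\mu_{a,v}>0$ so small that $0<y_{a-1}<1$. Choose them also so that $1,\mu_{a,0},\dots,\mu_{a,B-1}$ are linearly independent over the countable field generated by the values of $y_a$.

We claim that, for each residue class modulo $B^a$, the number $1$ and the values $y_a(I)$ on that class are linearly independent over $\mathbb Q$. This is clear for $a=K$. Assume it for $a$, and suppose that $\sum_Ic_Iy_{a-1}(I)$ is rational, where $c_I\in\mathbb Q$ and $I$ ranges over one class modulo $B^{a-1}$.

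Put $D(I)=\fl{r_a/B^{a-1}}$. The $v$-th neuron in $y_{a-1}$ is active exactly when $D(I)\ge v$. The coefficient of each $\mu_{a,v}$ must vanish, so
$$
\sum_{I:\,D(I)\ge v}c_Iy_a(I)\in\mathbb Q,\qquad v=0,\dots,B-1 .
$$
Subtracting consecutive relations gives $\sum_{D(I)=v}c_Iy_a(I)\in\mathbb Q$. These $I$ form one class modulo $B^a$, so all $c_I$ vanish. This proves the claim. In particular, the $B^K$ numbers $y_0(I)$ are linearly independent over $\mathbb Q$.

\textbf{Step 2} Prove (a).

Let $n=\fl{B^{K/d}}$ and $\nu=\frac12B^{K/d}<n$. Layer $1$ computes
$$I=\sum_jn^{j-1}\fl{\nu x_j}<n^d\le B^K .$$
Layers $2,\dots,L-1$ compute $y_0$, and layer $L$ computes $\{\theta y_0\}=\theta\sigma(y_0)-\fl{\theta y_0}$. By Lemma \ref{L:kron}, the numbers $\{\theta y_0(I)\}$ can be made arbitrarily close to any prescribed values in $(0,1)$.

The level sets of $I$ in $\Omega$ are boxes with sides at most $1/\nu$. After an affine rescaling of the output, the network is arbitrarily close on each box to the value of $f$ at its centre. The infimum of the error is therefore at most $\omega_f(1/(2\nu))=\omega_f(B^{-K/d})$.

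\textbf{Step 3} Prove (b) and (c).

Let $n=\lceil(C_0R\log^2R)^{1/d}\rceil$ and $\Gamma=\{0,\dots,n-1\}^d$. If $C_0$ is large, Proposition \ref{P:count}(b) gives a sign vector $\bm\epsilon\notin\mathcal S$. The values $f(\bm i/n)=\frac12\epsilon_{\bm i}n^{-\alpha}$ extend to a function $f\in\mathcal H^\alpha$, for example
$$f(\bm x)=\min_{\bm i}\big(\tfrac12\epsilon_{\bm i}n^{-\alpha}+|\bm x-\bm i/n|_\infty^\alpha\big).$$
Let $0<\delta<1$. For every network $\phi$ and every $\bm t\in[0,\delta]^d$, some $\bm i$ has $\sgn\phi((\bm i+\bm t)/n)\ne\epsilon_{\bm i}$. So $|f-\phi|\ge(\frac12-\delta^\alpha)n^{-\alpha}$ on a set of positive measure. Letting $\delta\to0$ and using $n\le2(C_0R\log^2R)^{1/d}$ proves (b).

With $B=2$, the construction has $d+4K+2$ neurons and attains every accuracy larger than $2^{-\alpha K/d}$. Conversely, an architecture with $U$ neurons has $R\le(d+1)2^U$. By (b), accuracy $\varepsilon$ requires $C_0R^3\ge(4\varepsilon)^{-d/\alpha}$. These two estimates give (c). \qed

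\subsection{Proof of Corollary \ref{C:per}}
Put $\delta=1/(2d+1)$, $\nu=\lceil(2/\varepsilon)^{1/\alpha}\rceil$, $n=\nu+1$, $B=2$ and $K=\lceil d\log n\rceil$. For $h=0,\dots,2d$, use the construction above with the first layer $\fl{\nu x_j+h\delta}$. Replace $\{\theta y_0\}$ by $\varrho(\theta y_0)$. This is allowed by Lemma \ref{L:kron}, since $\varrho$ is continuous and periodic and its range contains an interval. Each of the $2d+1$ networks can then be made $\varepsilon$-accurate.

We now remove the remaining floors. The function $(\sigma(t+\delta)-\sigma(t))/\delta$ equals $\one[t\ge0]$ outside $(-\delta,0)$. It computes $\fl{r_a/2^{a-1}}=\one[r_a\ge2^{a-1}]$ exactly for integer $r_a\in[0,2^a)$. By binary search it also computes $\fl t$ on $[0,n)$, in bounded width and depth $O(\log n)$, whenever $\{t\}\le1-\delta$.

For each coordinate $x_j$, this last condition fails for at most one $h$. So at every $\bm x$, at least $d+1$ of the modified networks are $\varepsilon$-accurate, and hence so is their median. The median is computed by a ReLU sorting network whose size depends only on $d$. This use of the median follows \cite{LSYZ,Siegel}.

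For the triangular wave $\varrho(t)=|2\{t\}-1|$, a network with $U$ neurons is a Floor-ReLU network with $O(U)$ neurons. Optimality follows from Theorem \ref{T:deep}(c). \qed

\section{Conclusion and Future Work}\label{S:end}
The approximation power of a Floor-ReLU network is governed by the product of its widths. On Korobov functions, each additional layer raises the exponent of the width by $m$ in $L_p$ and by $m-1$ in $W^1_p$, and no choice of real weights does better.

We have not determined the exact power of the logarithm for Korobov functions. The same question is open for $C^s$ at depth two in $L_p$ and at depth three in $W^1_p$. For $k\ge2$, the upper bound in Theorem \ref{T:poly} is proved only when $k^{L-3}\ge d$. It would also be of interest to find the smallest weights with which these rates can be attained.

\begin{thebibliography}{99}
\bibitem{AK} B. Adamczewski and J. Konieczny, Bracket words: a generalisation of Sturmian words arising from generalised polynomials, \emph{Trans. Amer. Math. Soc.} 376 (2023).
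\bibitem{BHLM} P. L. Bartlett, N. Harvey, C. Liaw and A. Mehrabian, Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks, \emph{J. Mach. Learn. Res.} 20 (2019).
\bibitem{BMM} P. L. Bartlett, V. Maiorov and R. Meir, Almost linear VC-dimension bounds for piecewise polynomial networks, \emph{Neural Comput.} 10 (1998).
\bibitem{BG} H.-J. Bungartz and M. Griebel, Sparse grids, \emph{Acta Numer.} 13 (2004).
\bibitem{GJ} P. W. Goldberg and M. R. Jerrum, Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers, \emph{Mach. Learn.} 18 (1995).
\bibitem{HW} G. H. Hardy and E. M. Wright, \emph{An Introduction to the Theory of Numbers}, 6th ed., Oxford University Press, 2008.
\bibitem{Katz} M. B. Katz, \emph{Questions of Uniqueness and Resolution in Reconstruction from Projections}, Springer, 1978.
\bibitem{LZ} Y. Li and G. Zhang, Some super-approximation rates of ReLU neural networks for Korobov functions, arXiv:2507.10345.
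\bibitem{Lind} B. Lindstr\"om, On a combinatorial problem in number theory, \emph{Canad. Math. Bull.} 8 (1965).
\bibitem{LSYZ} J. Lu, Z. Shen, H. Yang and S. Zhang, Deep network approximation for smooth functions, \emph{SIAM J. Math. Anal.} 53 (2021).
\bibitem{MD} H. Montanelli and Q. Du, New error bounds for deep ReLU networks using sparse grids, \emph{SIAM J. Math. Data Sci.} 1 (2019).
\bibitem{Nagler} T. Nagler, Optimal approximation of smooth functions by ReLU neural networks, arXiv:2610.22693.
\bibitem{SYZ} Z. Shen, H. Yang and S. Zhang, Deep network with approximation error being reciprocal of width to power of square root of depth, \emph{Neural Comput.} 33 (2021).
\bibitem{Siegel} J. W. Siegel, Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces, \emph{J. Mach. Learn. Res.} 24 (2023).
\bibitem{Warren} H. E. Warren, Lower bounds for approximation by nonlinear manifolds, \emph{Trans. Amer. Math. Soc.} 133 (1968).
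\bibitem{YF} Y. Yang and J. Fan, Approximation and learning of anisotropic and mixed smooth functions by deep ReLU neural networks, arXiv:2605.31152.
\bibitem{YL} Y. Yang and Y. Lu, Near-optimal deep neural network approximation for Korobov functions with respect to $L^p$ and $H^1$ norms, \emph{Neural Netw.} 180 (2024).
\bibitem{Y18} D. Yarotsky, Optimal approximation of continuous functions by very deep ReLU networks, \emph{COLT}, 2018.
\bibitem{Y21} D. Yarotsky, Elementary superexpressive activations, \emph{ICML}, 2021.
\bibitem{YZ} D. Yarotsky and A. Zhevnerchuk, The phase diagram of approximation rates for deep neural networks, \emph{NeurIPS}, 2020.
\bibitem{ZSY} S. Zhang, Z. Shen and H. Yang, Deep network approximation: achieving arbitrary accuracy with fixed number of neurons, \emph{J. Mach. Learn. Res.} 23 (2022).
\end{thebibliography}
\end{document}
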